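# On Identifying and Learning Necessary and Sufficient Causal Graphs under Compositional Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The necessary and sufficient causal graph (NSCG) of an outcome consists of the directed paths that lead to it. An observational distribution may be compatible with many causal models, each with a different NSCG. We describe this ambiguity exactly, without faithfulness, for every class of mechanisms that is *closed under composition*. Examples include linear equations with arbitrary noise, linear conditional means on a bounded range, and stochastically increasing mechanisms.

Assuming a positive distribution and no hidden confounders, we prove that the compatible causal orders form an antimatroid. Hence one compatible model has an NSCG whose features are causes of the outcome in every compatible model. Greedy deletion finds this *core* among $p$ variables with $O(p^2)$ population tests. The whole graph is identifiable if and only if it satisfies a local condition at each edge. Conversely, every antimatroid occurs, already for three-valued variables with linear conditional means.

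For a fixed finite range, a closed convex class and bounded in-degree, we give a polynomial-time procedure that reports only true ancestors, with prescribed confidence, at every sample size. If the core has bounded dependence neighborhoods and margin $\gamma$, and low-order cell probabilities are bounded below, it finds the entire core from $O(\gamma^{-2}\log p)$ samples. This order cannot be improved in general.

## 1 Introduction

A study may measure thousands of variables in order to explain a single outcome. Cai, Wang, Jordan and Song [1] proposed learning only the part of the causal graph that explains it. This part should be **sufficient**, in that it contains every causal path to the outcome, and **necessary**, in that it contains nothing else. Their consistency theorem assumes Gaussian errors of equal variance and a consistently estimated ordering, and its proof takes the selected features as given.

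This leaves open which features the data can establish as causes. In the example of [1], fatherhood causes purchases of both beer and diapers. The same distribution can also come from a model in which beer purchases have no cause among the measured variables. Each compatible model has its own NSCG. In principle there could be many incomparable minimal ones, and finding any of them could require a search over all causal orders.

We show that one algebraic property of the model class removes both difficulties: *eliminating a mediator from an allowed mechanism gives an allowed mechanism*. The linear equations used in [1] have this property. So does their monotonicity condition for probabilities of causation, when it is imposed on every mechanism. Our **contributions** are as follows. All assume positivity and no hidden confounders, and none assumes faithfulness.

- For every class with this property, the compatible orders form an antimatroid. There is a unique smallest compatible set of causal features, and greedy deletion finds it (Theorem 3.4).
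- We give a necessary and sufficient local criterion for identifiability of the graph (Theorem 4.1). We also show that every antimatroid is the equivalence class of some distribution (Theorem 4.2).
- For closed convex classes on a finite range, we give an algorithm with finite-sample error control under bounded in-degree. Under conditions on the core and on cell probabilities, it recovers the core from logarithmically many samples (Theorem 5.1).

### 1.1 Related Works

*Identifiability* has mostly been studied one model at a time. Faithfulness gives Markov equivalence classes [2]. Linear models are identifiable with non-Gaussian noise [3], and their equivalence classes with partly Gaussian noise are described in [4]. Mesters et al. [6] weaken independence of the noise to mean independence. For additive noise models, Peters et al. [5] reduce identifiability to a sufficient condition on conditional bivariate models. Theorem 4.1 is in that spirit, but it is an equivalence and holds for all compositional classes.

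Our work also concerns *greedy sink removal* [5, 8]. The closest result is that of Lodhia et al. [7]. For Gaussian equations with nonnegative coefficients, they give an algorithm that finds a compatible order whenever one exists. Theorem 3.4 contains this population result and needs no Gaussianity, linearity or sign restriction. It also describes all compatible orders and identifies the minimal NSCG.

Lastly, there is the literature on *statistical guarantees*. Faithfulness alone does not give uniform consistency [9]. High-dimensional results typically assume strong faithfulness [10] or a specific model such as equal variances [11]. Asymptotic error control is available for ancestors in linear models [12] and for orders in additive-error models [13]. Jahn et al. [14] control false discoveries in Gaussian models under a weakened faithfulness condition.

Our main lemma passes a property through a Gibbs sampler to its stationary law, an idea from the comparison theorems of Holley [15] and Dobrushin [16]. We use the known view of that sampler as alternating projections [17].

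## 2 Framework

**Graph terminology.** Let $V$ index $p$ variables, one of which is the outcome $Y$. For a directed acyclic graph (DAG) $G$, let $\mathrm{pa}_G(v)$ denote the parents of $v$. Let $\mathrm{An}_G(B)$ denote $B$ together with its ancestors. A set $S$ is *ancestral* if $\mathrm{An}_G(S)=S$. The NSCG of $G$ is its subgraph on $\mathrm{An}_G(Y)$. We omit braces around singletons.

**Mechanisms.** The variables $X_v$ take values in a standard Borel space $\mathcal X$. A *mechanism* is a Markov kernel from $\mathcal X^j$ to $\mathcal X$, for some $j\ge0$. Total variation distance is written $\mathrm{TV}$.

**Definition 2.1 (Compositional Class).** A class $\mathcal K$ of mechanisms is *compositional* if:

- **(K1)** It contains every distribution on $\mathcal X$, as a mechanism without inputs. It is closed under permuting inputs and adding ignored inputs.
- **(K2)** If $K(\cdot\mid x,w)$ and $J(\cdot\mid x)$ belong to $\mathcal K$, then so does $\int K(\cdot\mid x,w)\,J(dw\mid x)$.

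Direct substitution shows that the following classes are compositional. So is any intersection of compositional classes on the same space.

| Class | Condition on $K(\cdot\mid x)$ |
|---|---|
| Linear, $\mathcal X=\mathbb R$ | It is the law of $b^\top x+e$, for any noise $e$ whose law does not depend on $x$. |
| Linear mean, $\mathcal X\subset\mathbb R$ bounded | Its mean is affine in $x$. |
| Monotone, $\mathcal X\subset\mathbb R$ | It is stochastically increasing in $x$. |
| Bounded influence | $\mathrm{TV}(K(\cdot\mid x),K(\cdot\mid x'))\le\sum_jc_j1\{x_j\ne x_j'\}$, with $c_j\ge0$ and $\sum_jc_j\le1$. |

In the last class, $c_j$ may be any bound on the probability that changing input $j$ alone changes the output. This is a direct probability of causation. On a finite range, the last three classes are closed and convex.

**Notations and assumptions.** Let $P$ be the law of $X$, with marginals $P_S$ and conditional laws $P_{v\mid Q}$. For $v\notin Q$, call $(v\mid Q)$ *admissible* if
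$$\inf_{K\in\mathcal K}\mathbb E\,\mathrm{TV}\big(P_{v\mid Q}(\cdot\mid X_Q),K(\cdot\mid X_Q)\big)=0 .$$
Thus we work with the closure of $\mathcal K$. For a positive law on a finite range and a closed class, admissibility just means $P_{v\mid Q}\in\mathcal K$.

A DAG $G$ is *compatible* if $P$ factorizes over $G$ and every $(v\mid\mathrm{pa}_G(v))$ is admissible. An order of $V$ is compatible if each variable is admissible given its predecessors. Throughout, $\mathcal K$ is compositional and we assume:

**(A1) Positivity.** $P$ and the product of its marginals are mutually absolutely continuous.

**(A2) Correct class.** At least one DAG is compatible.

A structural causal model with independent noises and mechanisms in $\mathcal K$ satisfies (A2) with its own DAG. Conversely, each compatible DAG carries a model with independent noises that generates $P$.

## 3 Necessary and Sufficient Causal Graphs

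**Definition 3.1 (Sufficient Set).** A set is *sufficient* if it is ancestral in some compatible DAG. We write $\mathcal S$ for the family of sufficient sets.

By (K1), topological orders of compatible DAGs are compatible. Also, the complete DAG of a compatible order is compatible. So $\mathcal S$ consists of the initial segments of compatible orders.

**Definition 3.2 (Core).** For $B\subseteq V$, let $\mathrm{cl}(B)=\bigcap_G\mathrm{An}_G(B)$, where $G$ ranges over compatible DAGs. The *core* is $\mathrm{cl}(Y)$.

The features in the core are those that are causes of $Y$ in every compatible model. Nothing in the definition says that they suffice to explain $Y$. We obtain this from an exchange lemma.

Call $S$ *extendable* if $V\setminus S$ can be listed as $w_1,\dots,w_\ell$ with every $(w_i\mid S\cup\{w_1,\dots,w_{i-1}\})$ admissible.

**Lemma 3.3 (Exchange).** *Assume (A1). Let $S$ be extendable, $v\in S$, and $S\setminus v\subseteq Q\subseteq V\setminus v$. If $(v\mid Q)$ is admissible, then so is $(v\mid S\setminus v)$.*

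The variables removed from $Q$ may be effects of $v$, so averaging them out is not a direct use of (K2). Instead, we obtain the desired conditional law as the limit of a Gibbs sampler whose iterates stay in the closure of the class.

**Theorem 3.4 (Existence and Computation of the Minimal NSCG).** *Assume (A1) and (A2).*

1. *$\mathcal S$ contains $\varnothing$ and $V$ and is closed under intersection. If $S'\subsetneq S$ are in $\mathcal S$, then $S\setminus v\in\mathcal S$ for some $v\in S\setminus S'$.*
2. *For $v\in S\in\mathcal S$, we have $S\setminus v\in\mathcal S$ if and only if $(v\mid S\setminus v)$ is admissible. An order is compatible if and only if all its initial segments lie in $\mathcal S$.*
3. *For every $B$, the set $\mathrm{cl}(B)$ is the smallest sufficient set containing $B$. It equals $\mathrm{An}_G(B)$ for some compatible $G$.*
4. *Start from $T=V$ and repeatedly delete any $v\in T\setminus B$ for which $(v\mid T\setminus v)$ is admissible. Whatever choices are made, the process stops at $\mathrm{cl}(B)$. It needs at most $p(p+1)/2$ tests.*

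All proofs are in Appendix A. A family with the properties in part 1 is a *convex geometry* [18]. Equivalently, the reversed compatible orders are the basic words of an antimatroid.

Part 3 gives the limit of feature selection under these assumptions. There is a single compatible model in which all features outside the core are non-ancestors of $Y$. In that model their causal effects and probabilities of causation are all zero. Hence no procedure that is valid over all compatible models can certify any of them as a cause.

The outcome is assumed to have no children in [1]. This knowledge can be used exactly.

**Corollary 3.5.** *Assume (A1), and suppose that $Y$ has no children in some compatible DAG. Let $B$ be the smallest set of features given which $Y$ is independent of the other features. Among compatible DAGs in which $Y$ has no children, $\mathrm{An}_G(Y)$ always contains $\mathrm{cl}(B)\cup Y$, and equality is attained.*

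## 4 Identifiability and Observational Equivalence

### 4.1 A Local Criterion

Call an edge $u\to w$ *unbypassed* if it is the only directed path from $u$ to $w$.

**Theorem 4.1 (Identifiability).** *Assume (A1), and let $G$ be compatible. The following are equivalent.*

- *(a) Every compatible order is a topological order of $G$.*
- *(b) $\mathrm{cl}(w)=\mathrm{An}_G(w)$ for every $w$.*
- *(c) For every unbypassed edge $u\to w$, the pair $(u\mid\mathrm{An}_G(w)\setminus u)$ is not admissible.*

*If no edge of $G$ can be dropped from the factorization of $P$, these conditions hold if and only if every compatible DAG contains $G$.*

The conditional law in (c) is proportional, in $x_u$, to the product of the mechanism densities of $u$ and $w$. Thus a question about all $p!$ orders reduces to one application of Bayes' rule per edge.

### 4.2 All Antimatroids Occur

Markov equivalence classes can be represented by partially directed graphs. No such representation exists here.

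**Theorem 4.2 (Universality).** *Let $\mathcal S$ be any convex geometry on $V$. In each of the following settings, $\mathcal S$ is the family of sufficient sets of some positive distribution:*

- *(a) the linear-mean class on $\{-1,0,1\}$;*
- *(b) the monotone class on $\{1,\dots,L\}$, for some $L$ depending on $\mathcal S$.*

*In (b), this holds for a nonempty open set of distributions.*

For $p\ge3$, take any family of $\lfloor(p-1)/2\rfloor$-element sets of features. The sets that contain $Y$, or contain no member of the family, form a convex geometry. So there are at least $2^{\binom{p-1}{\lfloor(p-1)/2\rfloor}}$ different sets of compatible orders. Graphs on $V$ with a fixed collection of edge marks number only $2^{O(p^2)}$, and cannot encode them all.

## 5 Learning the Core from Data

The algorithm of Theorem 3.4 conditions on almost all variables, which is impossible when $n\ll p$. Restricting it to small marginals is not enough, because compatibility need not survive marginalization [7, Example 3.4]. Moreover, a wrong deletion can invalidate later tests. The rule below avoids these problems by allowing deleted variables to reappear in conditioning sets.

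### 5.1 Algorithm

Let $|\mathcal X|=L<\infty$, and let the mechanisms in $\mathcal K$ with any given number of inputs form a closed convex set. We observe $n$ independent samples. Choose integers $k,r\ge1$ and a level $\alpha\in(0,1)$, and put
$$m=k+r,\qquad M=2p(pL)^m,\qquad \Lambda=\log(2^{L+1}M/\alpha).$$

**Step 1: Test small conditional laws.** For $v\notin Q$ and $|Q|\le m$, let $n_x$ count the samples with $X_Q=x$. Let $\widehat P_{v\mid Q}$ be the empirical conditional law. Say that $(v\mid Q)$ *passes* if some $K\in\mathcal K$ satisfies
$$\mathrm{TV}\big(K(\cdot\mid x),\widehat P_{v\mid Q}(\cdot\mid x)\big)\le\sqrt{\Lambda/(2n_x)}\qquad\text{whenever }n_x>0 .$$

**Step 2: Delete features.** Start with $T=V$. Delete $v\in T\setminus Y$ if every $R\subseteq T\setminus v$ with $|R|\le r$ is contained in some $Q\subseteq V\setminus v$ for which $(v\mid Q)$ passes.

**Step 3: Stop.** When no deletion is possible, return $\widehat A=T$.

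This takes $O(p^{m+1})$ convex feasibility problems, each on a table of at most $L^{m+1}$ entries, and $np^{O(m)}$ further operations. For the last three classes in Section 2, the feasibility problems are linear programs.

### 5.2 Guarantees

Let $A=\mathrm{cl}(Y)$, and define
$$D(v\mid Q)=\min_{K\in\mathcal K}\max_x\mathrm{TV}\big(P_{v\mid Q}(\cdot\mid x),K(\cdot\mid x)\big),\qquad \gamma=\min_{v\in A\setminus Y}D(v\mid A\setminus v).$$
Set $\gamma=1$ if $A=\{Y\}$. The *margin* $\gamma$ depends only on $P_A$. By Theorem 3.4 it is always positive.

Let $\kappa>0$ be a lower bound on $P(X_Q=x)$ over all $|Q|\le m+1$. If every true mechanism gives each value probability at least $\delta$, one may take $\kappa=\delta^{m+1}$.

**Theorem 5.1 (Validity and Recovery).** *Assume (A1) and (A2), with $\mathcal X$ finite and $\mathcal K$ closed and convex. With probability at least $1-\alpha$, both of the following hold.*

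1. *Whatever the sample size, $\widehat A\subseteq\mathrm{An}_G(Y)$ for every compatible $G$ of in-degree at most $k$.*
2. *Suppose that $P_A$ is globally Markov with respect to an undirected graph on $A$ in which each vertex has at most $r$ other vertices within distance two. If $n\ge8\Lambda/(\kappa^3\gamma^2)$, then $A\subseteq\widehat A$.*

Part 1 has no signal-strength condition. Part 2 places no lower bound on the effects of variables outside the core. The algorithm does not need to know $\kappa$, $\gamma$ or the undirected graph.

**Corollary 5.2 (Exact Recovery).** *In the setting of Theorem 5.1, let $G$ be compatible and $n\ge8\Lambda/(\kappa^3\gamma^2)$. Then $\widehat A=A$ with probability at least $1-\alpha$ in either of these cases:*

- *(a) $G$ has in-degree at most $k$, and $Y$ has at most $\min(k,r)$ proper ancestors.*
- *(b) $G$ has maximum degree at most $\Delta$ and satisfies the conditions of Theorem 4.1, with $k=\Delta$ and $r=\Delta^4$. Here $A=\mathrm{An}_G(Y)$, whose size is unrestricted.*

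Case (b) says that, in this setting, identifiability of a bounded-degree graph implies that its ancestor sets can be learned in polynomial time. For fixed $k,r,L,\kappa,\alpha$, the sample size is $O(\gamma^{-2}\log p)$.

**Proposition 5.3 (Lower Bound).** *Consider the linear-mean class on $\{-1,0,1\}$, with $k=r=1$, $\kappa=1/54$ and $p\ge6$. Let $0<\gamma\le1/8$. Any estimator that recovers the core with probability at least $1/2$ under every model of Corollary 5.2(a) with margin at least $\gamma$ requires*
$$n\ge\frac{3}{32\gamma^2}\log\frac{p-1}{4}.$$

## 6 Examples

**Linear probability models.** Take the linear-mean class on $\{0,1\}$, with nonzero edge weights of either sign. Let $u\to w$ be unbypassed with weight $b$, and put $W=\mathrm{An}_G(w)\setminus\{u,w\}$. Both $\pi=\mathbb E[X_u\mid X_W]$ and $q=\mathbb E[X_w\mid X_W]$ are affine, and
$$\mathbb E[X_u\mid X_w,X_W]=\pi+b\,\frac{\pi(1-\pi)}{q(1-q)}\,(X_w-q).$$
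This is affine exactly when the ratio $\pi(1-\pi)/\{q(1-q)\}$ is constant. By Theorem 4.1, the graph is identified if and only if this ratio is nonconstant at every unbypassed edge.

**Beer and diapers.** In this class, suppose that fatherhood $F$ is the only ancestor of beer purchasing $Y$. Every function of one binary variable is affine, so the core is $\{Y\}$.

Now add an independent cause $E$, such as a sporting event. Let $F$ and $E$ be fair coins, with $P(Y=1\mid F,E)=0.1+0.3F+0.3E$. For either edge, $\pi=1/2$ and $q\in\{0.25,0.55\}$. Neither cause can be deleted, so the core is $\{F,E,Y\}$. Diaper purchasing is excluded in both cases.

**Three values give generic identification.** Fix any DAG and the linear-mean class on $\{-1,0,1\}$. Its positive mechanisms form a relatively open convex subset of an affine space. Admissibility in Theorem 4.1(c) is a system of polynomial equations in these parameters.

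The system fails when $w$ has mechanism $\{1+\varepsilon x_u(3x_w^2-2)\}/3$, with small $\varepsilon>0$, and all other mechanisms are uniform. So it holds only on a null set. Every DAG, including the complete one, is therefore identified for almost all parameters. This is a finite-range counterpart of the generic identification in [6].

## 7 Limitations and Future Research

We have characterized the possible sets of compatible orders under compositional mechanisms, and shown how to find the smallest compatible set of causal features. Several limitations remain.

First, we assume no hidden confounders. Second, the core can be smaller than the true NSCG, and the edges within it need not be identified. Third, nonlinear additive noise models are not compositional in general. For such a class, one can pass to the smallest compositional class containing it, which gives valid but possibly weak conclusions. Finally, the finite-sample results need a finite range and a convex class, and their cost is exponential in $k+r$. Removing the dependence on $r$ is open. We report no experiments.

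## Appendix A: Technical Proofs

We use the following consequence of (A1).

**(F)** *A random variable that is almost surely a function of $X_S$, and also of $X_Q$, is almost surely a function of $X_{S\cap Q}$.*

Indeed, $P$ may be replaced by the equivalent product measure, for which (F) follows from Fubini's theorem.

### A.1 Proof of Lemma 3.3

Put $R=S\setminus v$. For a mechanism $J$ with inputs $R$, let $\nu_J$ be the law obtained by drawing $X_R\sim P_R$ and then $X_v\sim J(\cdot\mid X_R)$. Let $\mathcal L$ be the total variation closure of $\{\nu_J:J\in\mathcal K\}$. Since
$$\mathrm{TV}(\nu_J,P_S)=\mathbb E\,\mathrm{TV}\big(J(\cdot\mid X_R),P_{v\mid R}(\cdot\mid X_R)\big),$$
it suffices to prove $P_S\in\mathcal L$.

Define a Markov kernel $\Phi$ on $\mathcal X^S$ as follows. Given $x_S$, draw the variables $w_1,\dots,w_\ell$ outside $S$ successively from their conditional laws. Then redraw coordinate $v$ from $P_{v\mid Q}$, and retain the coordinates in $S$. The coordinates in $R$ do not change.

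**Part 1: If $\nu\in\mathcal L$ and $\nu\ll P_S$, then $\nu\Phi\in\mathcal L$.**

All $\ell+1$ conditional laws used by $\Phi$ are admissible. Replace each by the $j$th term of an approximating sequence in $\mathcal K$, and call the result $\Phi_j$.

Let $J\in\mathcal K$. By (K1), regard the last mechanism of $\Phi_j$ as having all of $x_V$ as input, including the old value of $v$. Apply (K2) to eliminate $w_\ell,\dots,w_1$, and then to eliminate the old value of $v$ using $J$. This shows that $\nu_J\Phi_j=\nu_{J'}$ for some $J'\in\mathcal K$. Markov kernels do not increase total variation, so $\nu\Phi_j\in\mathcal L$.

Write $h=d\nu/dP_S$. When $\Phi$ is started from $\nu$, the full vector before the last draw has law $h(x_S)P(dx)$. Coupling $\Phi$ and $\Phi_j$ one draw at a time gives
$$\mathrm{TV}(\nu\Phi_j,\nu\Phi)\le\mathbb E[h(X_S)\,\eta_j(X)],$$
where $\eta_j$ is the sum of the $\ell+1$ approximation errors in total variation. We have $0\le\eta_j\le\ell+1$ and $\mathbb E\eta_j\to0$. The right side therefore tends to zero, and $\nu\Phi\in\mathcal L$.

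**Part 2: The iterates converge to $P_S$.**

Under $h(x_S)P(dx)$, the coordinates in $Q$ have density $\mathbb E[h\mid X_Q]$ relative to $P_Q$. Hence $\nu\Phi$ has density
$$\Pi h=\mathbb E\big[\mathbb E[h\mid X_Q]\,\big|\,X_S\big]$$
relative to $P_S$.

Von Neumann's theorem [19] states that the powers of a product of two orthogonal projections converge strongly to the projection onto the intersection of their ranges. By (F) and $S\cap Q=R$, it gives $\Pi^th\to\mathbb E[h\mid X_R]$ in $L^2$ for every $h\in L^2$. Conditional expectations are contractions of $L^1$, so by density the convergence holds in $L^1$ for every $h\in L^1$.

Start from $\nu_0=P_R\otimes P_v$. It lies in $\mathcal L$ by (K1). By (A1) it has a density $h_0$ relative to $P_S$, and $\mathbb E[h_0\mid X_R]=1$. Thus $\nu_0\Phi^t\to P_S$ in total variation. Every iterate lies in $\mathcal L$ by Part 1, so $P_S\in\mathcal L$. ∎

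### A.2 Proof of Theorem 3.4

Let $S,S'$ be extendable, with $S\not\subseteq S'$. In a listing that shows $S'$ is extendable, take the last element $v$ of $S\setminus S'$. Let $Q$ consist of $S'$ and the elements listed before $v$. Then $Q\supseteq S\setminus v$, and $(v\mid Q)$ is admissible. Lemma 3.3 gives:

> $(\ast)$ For some $v\in S\setminus S'$, the pair $(v\mid S\setminus v)$ is admissible. In particular, $S\setminus v$ is extendable.

By (A2), $\varnothing$ is extendable. Repeating $(\ast)$ with $S'=\varnothing$ shows that every extendable set is an initial segment of a compatible order. So the extendable sets are exactly the sufficient sets. Repeating $(\ast)$ with a general $S'$ reduces $S$ to $S\cap S'$. This proves part 1.

For part 2, admissibility of $(v\mid S\setminus v)$ makes $S\setminus v$ extendable. Conversely, if $S\setminus v$ is sufficient, apply $(\ast)$ with $S'=S\setminus v$. The statement about orders follows.

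For part 3, each $\mathrm{An}_G(B)$ is sufficient, so their intersection is too. A sufficient set containing $B$ is ancestral in some compatible $G$, and hence contains $\mathrm{An}_G(B)\supseteq\mathrm{cl}(B)$. Applying this to $\mathrm{cl}(B)$ itself gives equality for some $G$.

In part 4, the set $T$ remains sufficient and contains $B$, so it contains $\mathrm{cl}(B)$. While the inclusion is strict, $(\ast)$ supplies a deletion. Each round takes at most $|T|$ tests. ∎

### A.3 Proof of Corollary 3.5

The set $B$ exists by (F). If $Y$ has no children in a compatible $G$, then $\mathrm{pa}_G(Y)\supseteq B$. So $\mathrm{An}_G(Y)$ contains $C\cup Y$, where $C=\mathrm{cl}(B)$.

The set $V\setminus Y$ is sufficient and contains $B$, so it contains $C$. By Theorem 3.4, some compatible order starts with $C$ and ends with $Y$. Given $X_C$, the outcome is independent of the other features. Their conditional laws in this order are therefore unchanged by also conditioning on $Y$. Hence $C\cup Y$ is extendable.

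Lemma 3.3, with $Q=V\setminus Y$, shows that $(Y\mid C)$ is admissible. Take the complete DAG of this order on the features, and give $Y$ the parent set $C$. This DAG is compatible and attains equality. ∎

### A.4 Proof of Theorem 4.1

Always $\mathrm{cl}(w)\subseteq\mathrm{An}_G(w)$. Under (a), the initial segment $\mathrm{cl}(w)$ is ancestral in $G$, which gives (b). Under (b), the initial segment ending at $w$ in any compatible order contains $\mathrm{An}_G(w)$, which gives (a).

If (c) fails, Theorem 3.4(2) makes $\mathrm{An}_G(w)\setminus u$ sufficient, so (b) fails.

Suppose that (b) fails. Choose a failing $w$ none of whose proper ancestors fails. By Theorem 3.4, there is $u\in\mathrm{An}_G(w)\setminus\mathrm{cl}(w)$ such that $S=\mathrm{An}_G(w)\setminus u$ is sufficient and $(u\mid S)$ is admissible. For each $w'\in S\setminus w$,
$$\mathrm{An}_G(w')=\mathrm{cl}(w')\subseteq S .$$
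So $u$ is not an ancestor of any such $w'$. The only directed path from $u$ to $w$ is therefore an edge, and (c) fails.

Finally, suppose that no edge of $G$ can be dropped. By (F), in any topological order of $G$, the set $\mathrm{pa}_G(v)$ is the smallest set of predecessors determining the conditional law of $v$. Under (a), a topological order of any compatible $G'$ is topological for $G$. Hence $\mathrm{pa}_{G'}(v)\supseteq\mathrm{pa}_G(v)$. The converse follows by considering the complete DAGs of compatible orders. ∎

### A.5 Proof of Theorem 4.2

Let $\overline U$ be the smallest member of $\mathcal S$ containing $U$. Let $\mathcal U_v$ be the family of inclusion-minimal sets $U\subseteq V\setminus v$ with $v\in\overline U$. These sets are nonempty. We construct $P$ such that, for all $v\in T\subseteq V$,
$$(v\mid T\setminus v)\text{ is admissible}\iff\text{no member of }\mathcal U_v\text{ is contained in }T.\tag{1}$$

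For $T\in\mathcal S$, the right side says exactly that $T\setminus v\in\mathcal S$. By induction downward from $V$, an order is then compatible if and only if all its initial segments lie in $\mathcal S$. Every member of a convex geometry lies on such a chain, so (1) proves the theorem.

In both constructions $P(x)=|\mathcal X|^{-p}\{1+\varepsilon h(x)\}$, with $\varepsilon>0$ small. The function $h$ is a sum of products of one-variable functions, each summing to zero over $\mathcal X$. Marginalizing to $T$ therefore retains exactly the terms whose variables lie in $T$. We call their sum $h_T$.

**Part (a).** Put $\varphi(x)=3x^2-2$, so that $\sum_x\varphi(x)=\sum_xx\varphi(x)=0$. Take
$$h(x)=\sum_v\sum_{U\in\mathcal U_v}x_v\prod_{w\in U}\varphi(x_w).$$
Then
$$\mathbb E[X_v\mid x_{T\setminus v}]=\frac{2\varepsilon}{3}\cdot\frac{g(x)}{1+\varepsilon h_{T\setminus v}(x)},\qquad g(x)=\sum_{U\in\mathcal U_v,\ U\subseteq T}\ \prod_{w\in U}\varphi(x_w).$$
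If the sum defining $g$ is empty, the conditional mean is zero. Otherwise $g$ is nonzero and is orthogonal to all affine functions under the uniform law. The conditional mean is then not affine for small $\varepsilon$. This proves (1).

**Part (b).** Let $N=\sum_v|\mathcal U_v|$, and choose an even $L>\max(16N,2)$. Put
$$\psi(x)=x-\tfrac{L+1}2,\qquad \chi(x)=1\{x=\tfrac L2+1\}-1\{x=\tfrac L2\}.$$
For $1\le t<L$, their sums over $x>t$ are $\Psi(t)=t(L-t)/2$ and $1\{t=L/2\}$, respectively. Take
$$h(x)=\sum_{\{u,w\}\subseteq V,\ u\ne w}\psi(x_u)\psi(x_w)+2\sum_v\sum_{U\in\mathcal U_v}\psi(x_v)\prod_{w\in U}\chi(x_w).$$
Then
$$P(X_v>t\mid x_{T\setminus v})=\frac{L-t}{L}+\frac{\varepsilon H_t(x)}{L\{1+\varepsilon h_{T\setminus v}(x)\}},$$
where
$$H_t(x)=\Psi(t)\Big[\sum_{w\in T\setminus v}\psi(x_w)+2\sum_{U\in\mathcal U_v,\ U\subseteq T}\ \prod_{w\in U}\chi(x_w)\Big]+1\{t=L/2\}\,E(x).$$
Here $E$ collects the terms in which $x_v$ entered through $\chi$, and $|E|\le NL$.

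Suppose that $T$ contains no member of $\mathcal U_v$. Raising one input by one increases $H_t$ by at least $\Psi(t)-2NL\cdot1\{t=L/2\}$. This is positive, since $\Psi(L/2)=L^2/8>2NL$.

Suppose instead that $T$ contains some $U\in\mathcal U_v$. Take $t=1$. Set the inputs in $U$ to $L/2+1$ and all other inputs to $1$. Every other member of $\mathcal U_v$ has an element outside $U$, so its product vanishes. Raising one input in $U$ by one changes $H_1$ by $\Psi(1)(1-2)<0$.

For small $\varepsilon$, the increments of the conditional tail probabilities have these same strict signs. This proves (1), both for $P$ and for all nearby distributions. ∎

### A.6 Proof of Theorem 5.1

We first prove a quantitative version of Lemma 3.3 that uses only a neighborhood of $v$.

**Lemma A.1.** *Assume the graph condition of Theorem 5.1(2). Let $v\in A\setminus Y$, and let $R$ be the set of other vertices within distance two of $v$. If $R\subseteq Q\subseteq V\setminus v$ and $|Q|\le m$, then $D(v\mid Q)\ge\kappa\gamma$.*

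*Proof.* Let $N$ be the set of neighbors of $v$. Put $W=R\setminus N$ and $F=A\setminus(R\cup v)$, and fix a value $b$ of $X_W$. By the Markov property:

- $P_{v\mid A\setminus v}=P_{v\mid R}=\pi(\cdot\mid x_N)$ depends only on $x_N$;
- $X_F$ is independent of $(X_v,X_N)$ given $X_W$.

Given $z\in\mathcal X$ and $x_N$, generate a vector $\widetilde X$ as follows. Set $(\widetilde X_v,\widetilde X_N,\widetilde X_W)=(z,x_N,b)$. Draw $\widetilde X_F$ from its conditional law given $X_W=b$. Then draw the variables outside $A$ along a compatible order starting with $A$, which exists by Theorem 3.4. The resulting vector has law $P(\cdot\mid X_v=z,X_N=x_N,X_W=b)$.

For a mechanism $K$ with inputs $Q$, put
$$\overline K(\cdot\mid z,x_N)=\mathbb E\,K(\cdot\mid\widetilde X_Q).$$
If $K\in\mathcal K$, then $\overline K\in\mathcal K$. Indeed, the draws outside $A$ are eliminated by (K2). Fixing the inputs in $W\cup F$ amounts to substituting point masses. Averaging over $\widetilde X_F$ is a convex combination whose weights do not depend on $(z,x_N)$.

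Let $\Gamma=\overline{P_{v\mid Q}}$. For fixed $x_N$, this is a transition matrix on $\mathcal X$. Since $Q\supseteq R$, its stationary law is $\pi(\cdot\mid x_N)$. All its entries are at least $\kappa$, because $P(x_v\mid x_Q)\ge P(x_v,x_Q)\ge\kappa$. So it contracts total variation by a factor of at most $1-\kappa$.

Choose $K\in\mathcal K$ attaining $D(v\mid Q)$, and $J\in\mathcal K$ attaining $e=D(v\mid N)$. By (K2), the mechanism
$$J'(\cdot\mid x_N)=\sum_z\overline K(\cdot\mid z,x_N)\,J(z\mid x_N)$$
lies in $\mathcal K$. Every row of $\overline K$ is within $D(v\mid Q)$ of the corresponding row of $\Gamma$. The minimality of $e$ now gives
$$e\le\max_{x_N}\mathrm{TV}\big(J'(\cdot\mid x_N),\pi(\cdot\mid x_N)\big)\le D(v\mid Q)+(1-\kappa)e .$$
Hence $D(v\mid Q)\ge\kappa e$. By (K1), $e\ge D(v\mid A\setminus v)\ge\gamma$. ∎

**Concentration.** There are at most $M$ triples $(v,Q,x)$ with $|Q|\le m$. Condition on $n_x>0$, and apply Hoeffding's inequality to each subset of $\mathcal X$. The event
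$$\mathrm{TV}\big(\widehat P_{v\mid Q}(\cdot\mid x),P_{v\mid Q}(\cdot\mid x)\big)>\sqrt{\Lambda/(2n_x)}$$
then has probability at most $2^Le^{-\Lambda}$. So none of these events occurs, except with probability $\alpha/2$.

If $n\ge8\Lambda/(\kappa^3\gamma^2)$, the Chernoff bound also gives $n_x\ge n\kappa/2$ for all triples, except with probability $Me^{-n\kappa/8}\le\alpha/2$. We work outside these exceptional events. In particular, every admissible pair with $|Q|\le m$ passes.

**Part 1.** Let $G$ be compatible with in-degree at most $k$. Take a topological order that lists $\mathrm{An}_G(Y)$ first. Suppose that $\widehat A\not\subseteq\mathrm{An}_G(Y)$. The last element $v$ of $\widehat A$ in this order is then outside $\mathrm{An}_G(Y)$.

Every $R\subseteq\widehat A\setminus v$ consists of predecessors of $v$. If $|R|\le r$, then $Q=R\cup\mathrm{pa}_G(v)$ has size at most $m$, and $(v\mid Q)$ is admissible. So $v$ could be deleted, which contradicts termination.

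**Part 2.** Any passing pair satisfies
$$D(v\mid Q)\le2\sqrt{\Lambda/(n\kappa)}\le\kappa\gamma/\sqrt2<\kappa\gamma .$$
Suppose that $A\subseteq T$ and $v\in A\setminus Y$. The set $R$ in Lemma A.1 lies in $T\setminus v$ and has size at most $r$. No superset of it passes, so $v$ cannot be deleted. By induction, $A\subseteq\widehat A$. ∎

### A.7 Proofs of Corollary 5.2 and Proposition 5.3

In case (a) of the corollary, use the complete undirected graph on $A$ to obtain $A\subseteq\widehat A$. By Theorem 3.4, $\mathrm{An}_G(Y)$ can be ordered, starting with $A$, so that each variable is admissible given its predecessors. Replace the subgraph of $G$ on $\mathrm{An}_G(Y)$ by the complete DAG of this order. The result is compatible, has in-degree at most $k$, and has ancestor set $A$ for $Y$. Theorem 5.1(1) gives $\widehat A\subseteq A$.

In case (b), $A=\mathrm{An}_G(Y)$ by Theorem 4.1. The law $P_A$ is globally Markov with respect to the moral graph of $G$ restricted to $A$. That graph has degree at most $\Delta^2$, so at most $\Delta^4$ other vertices lie within distance two of any vertex. Both parts of Theorem 5.1 apply. ∎

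For the proposition, put $\varepsilon=2\gamma$ and $\varphi(x)=3x^2-2$. For each feature $u$, define
$$P^{(u)}(x)=3^{-p}\{1+\varepsilon x_u\varphi(x_Y)\}.$$
The DAG with the single edge $u\to Y$ is compatible. Every cell on at most three variables has probability at least $1/54$.

The conditional mean $\mathbb E[X_u\mid Y=y]=2\varepsilon\varphi(y)/3$ has second difference $4\varepsilon$. It therefore differs from any affine function by at least $\varepsilon$ at some $y$. Means on $\{-1,0,1\}$ differ by at most twice the total variation distance. Hence the core is $\{u,Y\}$, and its margin is at least $\gamma$.

The Kullback–Leibler divergence of $P^{(u)}$ from the uniform law is at most its chi-squared divergence, which is $4\varepsilon^2/3=16\gamma^2/3$. By Fano's inequality, every estimator errs for some $u$ with probability at least
$$1-\frac{16n\gamma^2/3+\log2}{\log(p-1)} .$$
Requiring this to be at most $1/2$ gives the stated bound. ∎
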